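\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A comparison principle for averaged finite element solutions\\ and weakly coupled eikonal systems in path planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Galerkin and streamline diffusion schemes with artificial viscosity $\varepsilon$ for stationary Hamilton-Jacobi equations on a torus. We allow Lagrange elements of any degree on any quasi-uniform simplicial mesh of size $h$, so the schemes are in general not monotone. For $u+H(x,\nabla u)=0$ with $H$ Lipschitz in the gradient, we prove that local averages of the discrete solutions obey an exact comparison principle once $\varepsilon\ge\kappa_0h$, where $\kappa_0$ is a constant. For convex $H$ and a fixed streamline field, Newton's method then converges from every initial guess. We use the same estimates for the weakly coupled eikonal system of path planning with random breakdowns, with goal and depot conditions imposed at $\varepsilon$-separated vertices. If the data are Lipschitz, speeds, rates and depot costs are positive, the Aubry set is empty and a solution exists, then the scheme with $\varepsilon=\kappa h$, for any large fixed $\kappa$, converges uniformly at the rate $h^{1/2}$. For small $\kappa$ it can have spurious solutions.
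\end{abstract}

\section{Introduction}

A vehicle that may break down should plan its route with the cost of repairs in mind. In the model of Gee and Vladimirsky \cite{GV}, the optimal expected costs solve two weakly coupled eikonal equations, with conditions at the goal and at the repair depots. Chiri, Czuprynski and Zikatanov \cite{CCZ} studied comparison for this system. They proposed to solve it by adding a small viscosity $\varepsilon$ and applying the streamline diffusion finite element method \cite{BH} to successive linearizations. A version on networks is treated in \cite{HCCZ}. The method uses ordinary meshes and solvers, but it was not shown to approximate the viscosity solution.

The difficulty is the lack of monotonicity, on which both the $h^{1/2}$ error estimate of Crandall and Lions \cite{CL} and the convergence theory of Barles and Souganidis \cite{BS} depend. For finite differences, enough artificial viscosity makes a scheme monotone. For finite elements it does not, since the discrete Laplacian is itself monotone only under angle conditions \cite{XZ}. It can violate the maximum principle for higher degrees \cite{HM}, and for linear elements on arbitrarily fine meshes \cite{DDS}. Accordingly, Jensen and Smears \cite{JS} assume monotonicity and use linear elements. Convergence of nonmonotone methods has been obtained from convexity and one-sided bounds on second derivatives \cite{LT,GP}, or by keeping the scheme close to a monotone one \cite{OS}; see also the recent local comparison approach in \cite{BC}. Global convergence of Newton's method, or policy iteration, for discrete Bellman equations is also usually derived from monotonicity \cite{BMZ,TTZ,CK}.

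The closest results to ours on general meshes concern the Laplacian. They include weak maximum principles, which hold up to a multiplicative constant \cite{Sch,LL}, the sufficient conditions in \cite{DS}, and the positivity and Harnack estimates of Leykekhman and Pruitt \cite{LP} for planar linear elements. When $\varepsilon$ is of order $h$, a characteristic crosses about $1/h$ viscous lengths, so one cannot afford to lose a constant factor on each of them.

In this paper we show that the finite element scheme becomes monotone if its solution is averaged over a ball of radius proportional to $\varepsilon$. We work on a torus, with quasi-uniform meshes and $\varepsilon\ge\kappa_0h$. Neither the angles nor the degree are restricted, and the averages appear only in the analysis. For $u+H(x,\nabla u)=0$ with $H$ Lipschitz in the gradient, Theorem~\ref{T1} gives an exact comparison principle. It also gives global convergence of Newton's method when $H$ is convex, and the error bound $C\sqrt\varepsilon$ for Lipschitz data and solutions, without convexity.

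The breakdown system is harder. Its coupling is degenerate, the depot condition links the two unknowns, and the targets are typically points. Points are removable for the viscous equation, so its solution cannot serve as an intermediate approximation. Theorem~\ref{T2} proves unique solvability and the rate $h^{1/2}$ for $\varepsilon=\kappa h$ with $\kappa$ large. It requires assumption (A) below, which includes an empty Aubry set, as well as the existence of a solution and $\varepsilon$-separated target vertices. It applies to every fixed point of the iteration of \cite{CCZ}, and it bounds the error of any iterate with a small residual. We do not prove that this iteration converges for the coupled system.

Section II describes the model and the scheme. Section III proves the comparison principle, and Section IV treats the coupled system. Section V shows by an example that the lower bound on $\varepsilon/h$ cannot be dropped. Section VI lists the remaining questions.

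\section{The model}

Let $\T$ be a flat torus of dimension $d\ge2$. We identify functions and sets on $\T$ with periodic ones on $\R^d$. The goal $\Gamma_1=G$ and the set of depots $\Gamma_2=D$ are nonempty and closed. For $i=1,2$ we always write $j=3-i$, and we put
\[
\F_i(x,u,\xi)=f_i(x)|\xi|+\phi_i(x)(u_i-u_j)-c_i(x).
\]
The system of \cite{GV,CCZ} is
\begin{equation}\label{sys}
\F_i(x,u,\nabla u_i)=0\ \text{ in }\T\setminus\Gamma_i,\qquad u_1=0\ \text{ on }G,\qquad u_2=R+u_1\ \text{ on }D.
\end{equation}
Here $f_i$ are the speeds, $\phi_i$ are the switching rates and $R$ is the repair cost. In the notation of \cite{CCZ}, $c_1=K_1+\lambda R$ and $c_2=K_2+\phi_2R$. We assume the following.

\smallskip\noindent
\textbf{(A)} The functions $f_i,\phi_i,c_i,R$ are Lipschitz, with $f_i>0$, $\phi_i>0$, $c_i\ge0$, and $R>0$ on $D$. The Aubry set $\{c_1=c_2=0\}$ is empty.

\begin{definition}
A solution of \eqref{sys} is a Lipschitz pair $u$ satisfying the conditions on $G$ and $D$, such that $\F_i\le0$ in $\T$ and $\F_i\ge0$ in $\T\setminus\Gamma_i$ in the viscosity sense.
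\end{definition}

If $G$ and $D$ have measure zero, the subsolution inequality on them is automatic, by convexity. A solution exists, for instance, when $G=D$, $R$ is constant and $c_2\ge\phi_2R$, as in the road scenario of \cite{CCZ}. Indeed, $(0,R)$ is then a subsolution. Every continuous subsolution satisfies $\phi_i(u_i-u_j)\le c_i$, so subsolutions are equi-Lipschitz. Perron's method \cite{IK}, applied to those lying below $(0,R)$ on $G$, gives a solution.

We use a conforming simplicial mesh of $\T$ in which each simplex has diameter at most $h$ and contains a ball of radius $\sigma h$. Let $V_h$ be the continuous piecewise polynomials of degree at most $k$. For a measurable \emph{streamline field} $\beta$ with $|\beta|\le\tau$, set
\[
\mathcal B_\beta(W,E;\chi)=\varepsilon\int_\T\nabla W\cdot\nabla\chi+\int_\T E\,(\chi+h\beta\cdot\nabla\chi).
\]
The choice $\beta=0$ gives the Galerkin method. The numbers $k\ge1$, $\sigma>0$ and $\tau\ge0$ are arbitrary but fixed.

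The discrete targets $\Gamma_{1,h}=G_h$ and $\Gamma_{2,h}=D_h$ are sets of vertices with the following property.

\smallskip\noindent
\textbf{(B)} Distinct points of $G_h\cup D_h$ are at least $\varepsilon$ apart, and the Hausdorff distance between $\Gamma_{i,h}$ and $\Gamma_i$ is at most $\sqrt h$.

\smallskip
Let $\varepsilon=\kappa h$ with $h$ small. If $G$ and $D$ are finite sets of vertices, one can take $G_h=G$ and $D_h=D$. In general, choose a maximal $\varepsilon$-separated set of vertices and keep its points within $\varepsilon+h$ of $\Gamma_i$.

The scheme with residual $r=(r_1,r_2)\in L^\infty(\T)^2$ asks for $U\in V_h^2$ such that
\begin{equation}\label{fem}
\begin{gathered}
\mathcal B_{\beta_i}\big(U_i,\F_i(x,U,\nabla U_i)-r_i;\chi\big)=0\quad\text{for all }\chi\in V_h\text{ vanishing on }\Gamma_{i,h},\\
U_1=0\ \text{ on }G_h,\qquad U_2=R+U_1\ \text{ on }D_h.
\end{gathered}
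\end{equation}
A step of the iteration in \cite{CCZ} computes $U^n$ from $b_i=\nabla U_i^{n-1}/|\nabla U_i^{n-1}|$. It solves \eqref{fem} with $r=0$, $\beta_i=\tau b_i$, and $b_i\cdot\nabla U_i$ in place of $|\nabla U_i|$. Where the gradient vanishes we allow any measurable choice with $|b_i|\le1$. Thus $U^n$ solves \eqref{fem} with
\begin{equation}\label{res}
r_i=f_i\big(|\nabla U_i^n|-b_i\cdot\nabla U_i^n\big),
\end{equation}
and a fixed point solves it with $r=0$.

A rectangle with natural boundary conditions reduces to a torus by even reflection. This is how we treat the edge of the road. The weak form in \cite{CCZ} keeps a boundary integral there instead.

\section{Local averages and comparison principle}

Fix a radial function $\rho\in C_c^\infty(B_1)$ with $\rho\ge0$ and $\int\rho=1$. For a function $W$ on $\T$ define
\[
\overline W(x)=\int\rho(y)W(x+\ell y)\,dy,\qquad \ell=\alpha\varepsilon,
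\]
where $\alpha$ is a small constant. Let $H(x,\xi)$ be measurable in $x$ and $L$-Lipschitz in $\xi$, with $L\ge1$ and $H(\cdot,0)$ bounded. Consider the problem
\begin{equation}\label{scal}
U\in V_h,\qquad \mathcal B_\beta\big(U,\,U+H(x,\nabla U)-r;\chi\big)=0\quad\text{for all }\chi\in V_h.
\end{equation}

\begin{theorem}[Comparison principle]\label{T1}
There are $\alpha,\kappa_0,c>0$, depending only on $d,k,\sigma,\tau,L$, such that the following holds for $\kappa_0h\le\varepsilon\le1$ and any fixed $\beta$.
\begin{enumerate}
\item[(a)] For every $r\in L^\infty(\T)$, problem \eqref{scal} has a unique solution $U[r]$, and
\[
r\le r'\quad\Longrightarrow\quad \overline{U[r]}\le\overline{U[r']}\ \text{ on }\T.
\]
\item[(b)] Let $H$ be convex in $\xi$, and put $U=U[0]$. Given any $U^0\in V_h$, let $U^{n+1}$ solve \eqref{scal} with $r=0$ and with $H$ replaced by
\[
H^n(x,\xi)=H(x,\nabla U^n)+b^n\cdot(\xi-\nabla U^n),
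\]
where $b^n(x)\in\partial_\xi H(x,\nabla U^n(x))$ is measurable. Then $U^n\to U$. For $n\ge1$,
\[
\overline U\le\overline{U^{n+1}}\le\overline{U^n},\qquad
\|\overline{U^n}-\overline U\|_\infty\le2e^{-c\varepsilon n}\|\overline{U^1}-\overline U\|_\infty .
\]
\item[(c)] Suppose that $|H(x,\xi)-H(y,\xi)|\le L'(1+|\xi|)|x-y|$, and that $u$ is a Lipschitz viscosity solution of $u+H(x,\nabla u)=0$. Then $\|U[0]-u\|_\infty\le C\sqrt\varepsilon$, with $C$ independent of $h$, $\varepsilon$ and $\beta$.
\end{enumerate}
\end{theorem}

The idea is that at the scale $\ell$ both the convection and the mesh size are small. We test the scheme with one positive weight and control the errors by terms that have a sign.

\subsection{Rescaling and local estimates}

Let $\eta\le1/10$ be small, with $\eta\tau\le1$. Put $\alpha=\eta/L$ and $\kappa_0=1/(\alpha\eta)$. In the variable $y=(x-x_0)/\ell$ the mesh has size $\theta=h/\ell\le\eta$. Let $V$ be the finite element space on this mesh of $\R^d$, without periodicity. Let $V(B)$ consist of its members supported in the open ball $B$, and let $I$ be Lagrange interpolation. In this variable $\bar z=\rho*z$.

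Suppose that $\mathcal B_\beta(W,E;\chi)=0$ for all $\chi\in V_h$ vanishing on an $\varepsilon$-separated, possibly empty, set of vertices. For an affine function $\pi$ and either choice of sign, put
\begin{equation}\label{resc}
z(y)=\pm\ell^{-1}(\pi-W)(x_0+\ell y),\qquad F(y)=\pm\alpha E(x_0+\ell y).
\end{equation}
Periodizing the test function and changing variables, we obtain
\begin{equation}\label{E}
\int\nabla z\cdot\nabla\chi=\int F(\chi+\theta\beta\cdot\nabla\chi)+\sum_{p\in P}q_p\chi(p)
\end{equation}
for all compactly supported $\chi\in V$. Here $P$ is the rescaled set of vertices, which is $10$-separated, and the $q_p$ are Lagrange multipliers. All functions and multipliers below grow at most polynomially.

In Subsections A and B, the constants $C,c>0$ depend only on $d,k,\sigma,\tau$. The symbol $\omega$ denotes quantities that depend also on $\eta$ and tend to zero with it. We write $t^\pm=\max(\pm t,0)$.

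The first lemma is an interior estimate in the spirit of \cite{NS,SW}. We prove it by the compactness method of \cite{AL}.

\begin{lemma}\label{L1}
Fix $0<a<b\le5$ and let $\eta$ be small. Suppose that $z\in V$ and a number $g\ge0$ satisfy
\begin{equation}\label{Q}
\Big|\int\nabla z\cdot\nabla\chi\Big|\le\int(\eta|\nabla z|+g)(|\chi|+|\nabla\chi|)\qquad\text{for all }\chi\in V(B_b).
\end{equation}
Then
\[
\|z\|_{C^{1/2}(B_a)}+\|\nabla z\|_{L^2(B_a)}\le C_{a,b}(\|z\|_{L^1(B_b)}+g).
\]
If $b=3$, then also $\|z-\bar z\|_{L^\infty(B_1)}\le\omega\|z\|_{L^1(B_3)}+Cg/\eta$.
\end{lemma}

\begin{proof}
Let $B_s(x)\subset B_b$ with $s\ge8\theta$. Take a cutoff $\zeta$ equal to $1$ on $B_{s/2}(x)$ and to $0$ outside $B_{3s/4}(x)$, with $|\nabla\zeta|\le4/s$. Put $\chi=I(\zeta^2z)$, and $\zeta_T=\max_T\zeta$ for each simplex $T$. Since $|\zeta^2-\zeta_T^2|\le C\zeta_T\theta/s$ on $T$, inverse inequalities give
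\[
\|\nabla\chi-\zeta_T^2\nabla z\|_{L^2(T)}+\|\chi\|_{L^2(T)}\le C\zeta_Ts^{-1}\|z\|_{L^2(T)}.
\]
Inserting $\chi$ in \eqref{Q} and using Young's inequality, we get
\begin{equation}\label{cac}
\|\nabla z\|_{L^2(B_{s/2}(x))}\le C\big(s^{-1}\|z\|_{L^2(B_s(x))}+gs^{d/2}\big).
\end{equation}
Hence an $L^2$-bounded sequence for which $\theta,\eta,g\to0$ has a subsequence converging in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$. Testing with $I\varphi$ for $\varphi\in C_c^\infty$ shows that the limit is harmonic.

Put $X(s)=\min_{m\in\R}s^{-d/2}\|z-m\|_{L^2(B_s(x))}$. Harmonic functions satisfy $X(ts)\le C_dtX(s)$ for $t\le1/4$. Fix such a $t$ with $2C_dt\le t^{3/4}$. There is $\eta_*>0$ such that
\[
X(ts)\le t^{3/4}X(s)+Cgs\qquad\text{if }\eta\le\eta_*\text{ and }\theta/\eta_*\le s\le1.
\]
When $gs\le\eta_*X(s)$, this follows by rescaling to the unit ball and using the compactness above. Otherwise it follows from $X(ts)\le t^{-d/2}X(s)$. Iteration gives
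\[
X(s')\le C(s'/s)^{1/2}(X(s)+gs)
\]
for $s_0:=\theta/\eta_*\le s'\le s$. The inverse inequality $|\nabla z|\le CX(s_0)/s_0$ on $B_{s_0/2}(x)$ extends this to all $s'\le s$. Campanato's criterion gives the H\"older bound in terms of a local $L^2$ norm, and also
\[
|z(x)|\le C\big(s^{-d/2}\|z\|_{L^2(B_s(x))}+g\big).
\]
For $s<s_0$ the last inequality holds by equivalence of norms on polynomials. Apply it with $s=(b-|x|)/2$. The number $m=\sup_{B_b}(b-|x|)^d|z(x)|$ then satisfies
\[
m\le C(m\|z\|_{L^1(B_b)})^{1/2}+Cg.
\]
Together with \eqref{cac}, this proves the first assertion.

The second assertion follows from the first if $g\ge\eta\|z\|_{L^1(B_3)}$. Otherwise normalize $\|z\|_{L^1(B_3)}=1$. These functions are bounded and equicontinuous on $B_2$. Their limits as $\eta\to0$ are harmonic, and so equal their radial averages.
\end{proof}

The next lemma uses the duality method of Stampacchia \cite{St}. Part (b) says that a vertex, having small capacity, can act as a strong sink only if $z$ is negative there.

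\begin{lemma}\label{L2}
Let $z$ satisfy \eqref{E} with $\eta$ small, and put $M=\|F\|_{L^1(B_3)}+\sum_{p\in P\cap B_3}|q_p|$.
\begin{enumerate}
\item[(a)] $\|z\|_{W^{1,1}(B_{1/2})}\le C(M+\|\bar z\|_{L^1(B_1)})+\omega\|z\|_{L^1(B_3)}$.
\item[(b)] If $0\in P$, there is a function $\zeta$ with $0\le\zeta\le C$ and $\|\zeta\|_{L^d}\le\omega$ such that
\[
q_0^-\le Cz(0)^-+\omega\big(\|z\|_{L^1(B_3)}+\|F\|_{L^1(B_3)}\big)+\int_{B_3}|F|\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v\in V(B_5)$ solve \eqref{E} for all $\chi\in V(B_5)$, with $F$ and $P$ restricted to $B_3$. Given a vector field $A$ with $|A|\le1$, let $\varphi\in V(B_5)$ solve $\int\nabla\varphi\cdot\nabla\chi=\int A\cdot\nabla\chi$ for all $\chi\in V(B_5)$. Then $\|\varphi\|_{H^1}\le C$. Lemma~\ref{L1} and an inverse inequality give $|\varphi|+\theta|\nabla\varphi|\le C$ on $B_3$. Therefore $\int A\cdot\nabla v=\int\nabla\varphi\cdot\nabla v\le CM$, and so $\|v\|_{W^{1,1}}\le CM$.

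The function $z'=z-v$ satisfies \eqref{Q} on $B_3$ with $g=0$. By Lemma~\ref{L1},
\[
\|z'\|_{W^{1,1}(B_{1/2})}\le C\|z'\|_{L^1(B_1)}\le C\|\overline{z'}\|_{L^1(B_1)}+\omega\|z'\|_{L^1(B_3)}.
\]
This proves (a).

For (b), define $\mathcal G\in V(B_5)$ by $\int\nabla\mathcal G\cdot\nabla\chi=\chi(0)$ for $\chi\in V(B_5)$. Then
\[
\mathcal G(0)=\|\nabla\mathcal G\|_2^2=\max_{\chi\ne0}\chi(0)^2/\|\nabla\chi\|_2^2 .
\]
Put $\Theta=\log(1/\theta)$ if $d=2$, and $\Theta=\theta^{2-d}$ if $d\ge3$. Then $\mathcal G(0)\ge c\Theta$. To see this, take for $\chi$ the interpolant of $(\log\max(|y|,\theta))^-$ if $d=2$, and a hat function if $d\ge3$.

The discrete Sobolev inequality $\|\chi\|_\infty^2\le C\Theta\|\nabla\chi\|_2^2$ holds on $V(B_5)$. For $d=2$ see \cite[Section 4.9]{BrS}; for $d\ge3$ it follows from the Sobolev and inverse inequalities. Thus $\mathcal G/\mathcal G(0)$ is bounded by $C$ and has $H^1$ norm at most $C\Theta^{-1/2}$. It follows that $\zeta=2(|\mathcal G|+\tau\theta|\nabla\mathcal G|)/\mathcal G(0)$ has the stated bounds.

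Testing the equation for $v$ with $\mathcal G$ gives
\[
z(0)=z'(0)+q_0\mathcal G(0)+\int_{B_3}F(\mathcal G+\theta\beta\cdot\nabla\mathcal G).
\]
Moreover $|z'(0)|\le C(\|z\|_{L^1(B_3)}+\|F\|_{L^1(B_3)}+|q_0|)$. If $q_0<0$, divide by $\mathcal G(0)$ and absorb $C|q_0|/\mathcal G(0)$ to obtain (b).
\end{proof}

\subsection{A weighted inequality}

Let $J$ be the decaying fundamental solution of $1-\Delta$ on $\R^d$, and let $\Psi=J*\rho$. Then $\Psi-\Delta\Psi=\rho$ and $\int\Psi=1$. Since $J$ is positive and comparable to $|y|^{(1-d)/2}e^{-|y|}$ at infinity,
\begin{equation}\label{psi}
(\Psi+|\nabla\Psi|+|D^2\Psi|)(y')\le C\min\{\Psi(y),J(y)\}\qquad\text{for }|y-y'|\le10.
\end{equation}
Write $\av z=\int\Psi z$ and $\N(z)=\av{|z|+|\nabla z|}$. The useful feature of this weight is the identity $\av z=\int J\bar z$. It gives $\av z$ a sign whenever $\bar z$ has one.

\begin{proposition}\label{P1}
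Let $z$ satisfy \eqref{E} with $\eta$ small, and suppose that
\[
|F-S-\mu|\le\eta(|z|+|\nabla z|)+e.
\]
Here $S$ is locally Lipschitz, $\mu$ and $e$ are nonnegative functions, and $\mu=0$ if $P\neq\emptyset$. Put
\[
Y=\int J\bar z^+,\qquad \E=\av e+\int J\bar z^-+\sum_{p\in P}\Psi(p)z(p)^-.
\]
Then
\begin{align}
\av S+\tfrac12\av\mu&\le\bar z(0)+\omega\N(S)+C\E,\label{sign}\\
\N(z)&\le C\big(\min\{\bar z(0)^+,Y\}+\N(S)+\E\big).\label{har}
\end{align}
Estimate \eqref{har} also holds with $J$ and $\Psi$ replaced throughout by $J_2=2^dJ(2\,\cdot)$ and $\Psi_2=J_2*\rho$.
\end{proposition}

\begin{proof}
Put $Q^\pm=\sum_p\Psi(p)q_p^\pm$ and $Z=Y+Q^++\av\mu$. Apply Lemma~\ref{L2}(b) at each $p\in P$. The embedding $W^{1,1}\subset L^{d/(d-1)}$ gives $\int_{B_3(p)}|S|\zeta\le\omega\|S\|_{W^{1,1}(B_3(p))}$. Multiplying by $\Psi(p)$ and summing, we find
\begin{equation}\label{qm}
Q^-\le\omega(\N(z)+\N(S))+C\E.
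\end{equation}
Next apply Lemma~\ref{L2}(a) with center $y$, multiply by $\Psi(y)$ and integrate. By \eqref{psi},
\[
\N(z)\le C\Big(\av{|F|}+Q^++Q^-+\int J|\bar z|\Big)+\omega\N(z).
\]
Using \eqref{qm} and the hypothesis on $F$, and absorbing the small multiples of $\N(z)$, we obtain
\begin{equation}\label{nz}
\N(z)\le C(Z+\N(S)+\E).
\end{equation}

Now test \eqref{E} with $I\Psi$. This is justified by truncation, since $\Psi$ decays exponentially. We have $I\Psi=\Psi$ on $P$, and
\[
|I\Psi-\Psi|+|\nabla(I\Psi-\Psi)|+\theta|\nabla I\Psi|\le C\theta\Psi.
\]
Since $\int\nabla z\cdot\nabla\Psi=\bar z(0)-\int J\bar z$, it follows that
\[
\int J\bar z+\av F+Q^+-Q^-\le\bar z(0)+C\theta\big(\N(z)+\av{|F|}\big).
\]
The hypothesis on $F$ and \eqref{qm} turn this into
\[
\tfrac34Z+\av S\le\bar z(0)+\omega(\N(z)+\N(S))+C\E.
\]
Inserting \eqref{nz}, we get $\frac12Z+\av S\le\bar z(0)+\omega\N(S)+C\E$. This proves \eqref{sign}. Combined with \eqref{nz}, it also proves \eqref{har} with $\bar z(0)^+$.

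To obtain \eqref{har} with $Y$, apply the estimate just proved with center $y\in B_1$, average in $y$ and use \eqref{psi}. The proof for $\Psi_2$ is the same, starting from $\Psi_2-\frac14\Delta\Psi_2=\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\emph{(a)} Write $\av r_x=\int\Psi(y)r(x+\ell y)\,dy$. Suppose that $W\in V_h$ solves the linear problem
\begin{equation}\label{lin}
\mathcal B_\beta(W,\,W+b\cdot\nabla W-r;\chi)=0\quad\text{for all }\chi\in V_h,\qquad |b|\le L.
\end{equation}
Assume that $m=\max\overline W$ is positive and attained at $x_0$. Use \eqref{resc} with $\pi=m$ and the plus sign. Then $\bar z\ge0$, $\bar z(0)=0$ and
\[
F=\alpha(m-r)-\alpha\ell z-\alpha b\cdot\nabla z.
\]
Apply \eqref{sign} with $S=0$, $\mu=\alpha(m+r^-)$ and $e=\alpha r^+$. This gives $m\le C\av{r^+}_{x_0}$. Thus, in all cases,
\begin{equation}\label{stab}
\max\overline W\le C\max_x\av{r^+}_x .
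\end{equation}
If $r=0$, then \eqref{stab} for $\pm W$ gives $\overline W=0$, and \eqref{har} gives $W=0$. So the matrix of \eqref{lin} is invertible for every $b$.

These matrices form a compact set, by weak$^*$ compactness. Let $\Phi(U)\in V_h^*$ be the left side of \eqref{scal}. We can write $H(x,\nabla U)-H(x,\nabla U')=b\cdot\nabla(U-U')$ with $|b|\le L$. Hence $|\Phi(U)-\Phi(U')|\ge c_h|U-U'|$ for some $c_h>0$. So $\Phi$ is injective with closed range. Its range is open by invariance of domain, and therefore $\Phi$ is bijective. The comparison principle is \eqref{stab} applied to the difference of two solutions.

\emph{(b)} For $n\ge1$ we have $U^n=U[r^n]$, where $r^n=(H-H^{n-1})(x,\nabla U^n)\ge0$. Hence $\overline{U^n}\ge\overline U$. The increment $W^n=U^n-U^{n+1}$ solves \eqref{lin} with $b=b^n$ and $r=r^n$, so $\overline{W^n}\ge0$. Apply \eqref{sign} to $z=\ell^{-1}W^n(x+\ell\,\cdot)$ with $\mu=\alpha r^n$. This gives
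\[
\av{r^n}_x\le C\varepsilon^{-1}\overline{W^n}(x).
\]
Let $\widehat U$ be the mean of $U^m,\dots,U^{m+N-1}$, where $m\ge1$. By convexity, $\widehat U=U[\hat r]$ with $\hat r\le N^{-1}\sum_{n=m}^{m+N-1}r^n$. The sum of the $\overline{W^n}$ telescopes, so \eqref{stab} yields
\[
\|\overline{U^{m+N}}-\overline U\|_\infty\le\max\big(\overline{\widehat U}-\overline U\big)\le\frac C{N\varepsilon}\|\overline{U^m}-\overline U\|_\infty .
\]
Taking $N=\lceil2C/\varepsilon\rceil$ gives the rate. Finally, \eqref{har} applied to the rescaling of $U^n-U$, again with $\mu=\alpha r^n$, shows that $U^n\to U$.

\emph{(c)} Here constants may depend on $u$ and $H$. Let $U=U[0]$ and $v(x)=\min_y\{u(y)+|x-y|^2/\sqrt\varepsilon\}$, so that $|v-u|\le C\sqrt\varepsilon$. Let $m=\max(\overline U-v)$ be attained at $x_0$, and let $y_0$ be a minimizer for $v(x_0)$. The vector $\xi=2(x_0-y_0)/\sqrt\varepsilon$ is a subgradient of $u$ at $y_0$. Hence $|\xi|\le C$, and the supersolution inequality gives
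\[
S:=\alpha\big(\overline U(x_0)+H(x_0,\xi)\big)\ge\alpha m-C\sqrt\varepsilon.
\]
Use \eqref{resc} with $\pi=\overline U(x_0)+\xi\cdot(x-x_0)$. Then $\bar z(0)=0$ and $\bar z\ge-C\sqrt\varepsilon|y|^2$. Proposition~\ref{P1} applies with this constant $S$ and $e=C\varepsilon|y|$. By \eqref{sign}, $S\le\omega|S|+C\sqrt\varepsilon$, so $m\le C\sqrt\varepsilon$. The symmetric argument gives $\|\overline U-u\|_\infty\le C\sqrt\varepsilon$.

To remove the average, fix any $x_0$ and take $\pi=\overline U(x_0)$. Then $|F|\le\eta|\nabla z|+g$ with $g=\alpha(\|U\|_\infty+\|H(\cdot,0)\|_\infty)$, and $|\bar z|\le C(\varepsilon^{-1/2}+|y|)$. Lemma~\ref{L1} and \eqref{har} give
\[
|U-\overline U|(x_0)=\ell|z(0)|\le C\sqrt\varepsilon+C_0\eta^2\varepsilon\|U\|_\infty,
\]
where $C_0$ depends only on $d,k,\sigma,\tau$. For small $\eta$ this first bounds $\|U\|_\infty$, and then proves (c). \qed

\section{Numerical solution of the coupled system}

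We return to \eqref{fem}. Put $L=\max\{1,\|f_1\|_\infty,\|f_2\|_\infty\}$, and let $\nu$ be the ratio of the largest to the smallest value taken by $\phi_1$ and $\phi_2$.

\begin{theorem}[Error estimate]\label{T2}
Assume (A), and let $u$ be a solution of \eqref{sys}. There is $\kappa_0=\kappa_0(d,k,\sigma,\tau,L,\nu)$ with the following property. For each $\kappa\ge\kappa_0$ there are $h_0,C>0$ such that the following holds whenever $h\le h_0$, $\varepsilon=\kappa h$ and (B) is satisfied.
\begin{enumerate}
\item[(a)] For all $\beta_1,\beta_2$ and $r$, the scheme \eqref{fem} has a unique solution $U$. So does each linear problem obtained by replacing $|\nabla U_i|$ with $b_i\cdot\nabla U_i$, where $|b_i|\le1$.
\item[(b)] If $\|r\|_\infty\le1/C$, then
\[
\max_{i=1,2}\|U_i-u_i\|_{L^\infty(\T)}\le C\big(\sqrt h+\|r\|_\infty\big).
\]
\item[(c)] The iteration of Section II has a fixed point, and every fixed point is within $C\sqrt h$ of $u$.
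\end{enumerate}
The constants do not depend on $\beta_i$, $G_h$ or $D_h$, and they depend on the mesh only through $\sigma$.
\end{theorem}

In view of \eqref{res}, part (b) also gives a stopping criterion for the iteration.

\subsection{The coupling and the depots}

We first work in the rescaled variable, with $w(y)=(1+|y|)^2$. The quantities $C,c,\omega$ may now depend on $\nu$. Constants $C'$ may depend also on $\eta$ and $\theta$.

\begin{proposition}\label{P2}
Fix $\eta$ small and $\theta\le\eta$. There are $C_*,C',t_0>0$ with the following property. Let $z_1,z_2$ satisfy \eqref{E} with data $F_l,\beta_l,P_l$, where $P_1\cup P_2$ is $10$-separated. Let $0<t\le t_0$, and let $t_1,t_2$ be functions with $t\le t_l\le\nu t$ and $|\nabla t_l|\le\eta t$. Suppose that, for numbers $\gamma_1,\gamma_2$ and $g\ge0$,
\begin{gather*}
|F_l-\gamma_l-t_l(z_{3-l}-z_l)|\le\eta|\nabla z_l|+gw,\qquad \bar z_l\ge-gw\qquad(l=1,2),\\
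z_1\ge-gw\ \text{ on }P_1,\qquad z_2-z_1\ge C_*|\gamma_1|-gw\ \text{ on }P_2.
\end{gather*}
Put $g_*=g+|\gamma_1|+|\gamma_2|$. If $\bar z_i(0)=0$, then
\begin{equation}\label{p2}
\gamma_i\le C'(g+t|\gamma_j|),\qquad \N(z_i)+t\N(z_j)\le C'g_*,\qquad \Psi z_1\ge-C'g_*\ \text{ on }P_2.
\end{equation}
\end{proposition}

\begin{proof}
Assume $\nu t\le\eta$, so that the term $t_lz_l$ is covered by the term $\eta|z|$ in Proposition~\ref{P1}. Write $\N_l=\N(z_l)$. For $p\in P_2$, let $\N^p$ be the norm $\N$ with weight $\Psi_2(\cdot-p)$. Since $\Psi(p)\le C\Psi(y)e^{3|y-p|/2}$ and $\Psi_2(y)\le Ce^{-2|y|}$, we have
\begin{equation}\label{sum}
\sum_{p\in P_2}\Psi(p)\N^p(z_2)\le C\N_2 .
\end{equation}

We claim that, for a suitable $C_*\ge1$,
\begin{equation}\label{dep}
z_1(p)\ge-C_*X_p\quad\text{for }p\in P_2,\qquad\text{where } X_p=|\gamma_1|+gw(p)+t\N^p(z_2).
\end{equation}
This holds by hypothesis if $p\in P_1$. Otherwise $B_3(p)$ contains no point of $P_1$. Apply \eqref{har} to $z_1$ with center $p$, weight $\Psi_2$, $S=0$ and $e=|\gamma_1|+gw+\nu t|z_2|$. This gives
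\[
\N^p(z_1)\le C(\bar z_1(p)^++X_p).
\]
By an inverse inequality, $|z_l|\le C'\N^p(z_l)$ on $B_3(p)$. On this ball we therefore have $|F_1|\le\eta|\nabla z_1|+C'X_p+C't\N^p(z_1)$. If $\eta$ and then $t_0$ are small, Lemma~\ref{L1} yields
\[
|z_1(p)-\bar z_1(p)|\le(\omega+C't)\N^p(z_1)+C'X_p\le\bar z_1(p)^++C'X_p.
\]
Since $\bar z_1(p)^-\le gw(p)$, the claim follows. Its proof did not use the hypothesis on $P_2$, so the choice of $C_*$ is not circular.

That hypothesis and \eqref{dep} give $z_2(p)^-\le C'(gw(p)+t\N^p(z_2))$ on $P_2$. Apply Proposition~\ref{P1} to $z_l$ with $S=\gamma_l+t_lz_{3-l}$ and $e=gw$. By \eqref{sum}, $\E\le C'(g+t\N_l)$. Put $Y_j=\int J\bar z_j^+$. For small $t$, we obtain
\begin{align*}
\N_i&\le C(|\gamma_i|+t\N_j)+C'g,\\
\N_j&\le C(Y_j+|\gamma_j|+t\N_i)+C'g,\\
\gamma_i+\av{t_iz_j}&\le\omega(|\gamma_i|+t\N_j)+C'(g+t\N_i).
\end{align*}
Since $|\overline{t_iz_j}-t_i\bar z_j|\le\eta t\,\overline{|z_j|}$, we also have
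\[
\av{t_iz_j}=\int J\,\overline{t_iz_j}\ge tY_j-Ctg-\eta t\N_j.
\]
Insert this in the third inequality. Use the second to bound $Y_j$ from below, and the first to eliminate $\N_i$. For small $\eta$ and then small $t_0$, the result is
\[
\gamma_i+ct\N_j\le\tfrac12|\gamma_i|+C'(g+t|\gamma_j|).
\]
This and the bound for $\N_i$ give the first two estimates in \eqref{p2}. The third follows from \eqref{sum} and \eqref{dep}.
\end{proof}

We now fix $\eta$, hence $\alpha$ and $\kappa_0$, and we fix $\kappa\ge\kappa_0$. Then $\theta=1/(\alpha\kappa)$ is fixed as well. From here on, constants may depend on $\kappa$ and on the data.

Apply \eqref{resc}, with the plus sign, to both components of a solution $U$ of \eqref{fem}, using affine functions $\pi_1,\pi_2$. With $x=x_0+\ell y$, we get
\begin{equation}\label{Fl}
F_l=\alpha\big[\F_l(x,\pi(x),\nabla\pi_l-\nabla z_l)-r_l\big]+t_l(z_{3-l}-z_l),\qquad t_l=\alpha\ell\phi_l(x).
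\end{equation}
For small $h$, these $t_l$ satisfy the hypotheses of Proposition~\ref{P2} with $t\le Ch$. We always take $\gamma_l=\alpha\F_l(x_0,\pi(x_0),\nabla\pi_l)$.

\begin{lemma}\label{L3}
Fix $\Lambda,N\ge1$. Let $h$ be small in terms of these numbers, and let $\|r\|_\infty\le1$. Let $v_1,v_2$ be $\Lambda$-Lipschitz on $\T$, with $|v_1-v_2|\le\Lambda$. Suppose that
\begin{equation}\label{bc}
v_1\ge\sqrt h\ \text{ on }G_h,\qquad v_2-v_1-R\ge\sqrt h\ \text{ on }D_h.
\end{equation}
Suppose also that $\overline U_l\le v_l$ for $l=1,2$, and that $\overline U_i(x_0)=v_i(x_0)$.
\begin{enumerate}
\item[(a)] If $A\ge0$ and $v_i(x)\le v_i(x_0)+\xi\cdot(x-x_0)+A|x-x_0|^2$ on $\R^d$, then
\[
\F_i(x_0,v(x_0),\xi)\le C_\Lambda\big(\varepsilon A+\sqrt h+\|r\|_\infty\big),
\]
where $C_\Lambda$ does not depend on $N$.
\item[(b)] $\operatorname{dist}(x_0,\Gamma_{i,h})\ge N\varepsilon$.
\end{enumerate}
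The symmetric statement holds for contact from below, with both quantities in \eqref{bc} at most $-\sqrt h$.
\end{lemma}

\begin{proof}
For (a), note that $|\xi|\le\Lambda$. Take $\pi_i=v_i(x_0)+\xi\cdot(x-x_0)$ and $\pi_j=v_j(x_0)+\sqrt h/4$. By Young's inequality, $v_j\le\pi_j+\Lambda^2|x-x_0|^2/\sqrt h$. Hence
\[
\bar z_l\ge-C_\Lambda(\varepsilon A+\sqrt h)|y|^2\quad(l=1,2),\qquad \bar z_i(0)=0.
\]
By \eqref{bc}, both $\ell z_1$ on $P_1$ and $\ell(z_2-z_1)$ on $P_2$ are at least
\begin{equation}\label{slack}
\tfrac34\sqrt h-3\Lambda|x-x_0|\ge\tfrac12\sqrt h-9\Lambda^2|x-x_0|^2/\sqrt h.
\end{equation}
We have $|\gamma_l|\le C_\Lambda$, so $\sqrt h/(2\ell)\ge C_*|\gamma_1|$ for small $h$. By \eqref{Fl} and the Lipschitz continuity of the data, Proposition~\ref{P2} applies with $g=C_\Lambda(\varepsilon A+\sqrt h+\|r\|_\infty)$. The first estimate in \eqref{p2} gives (a).

For (b), use the same $\pi_l$ with $\xi=0$. Now $\bar z_l\ge-\Lambda|y|$, the bound \eqref{slack} still holds, and Proposition~\ref{P2} applies with $g=C_\Lambda$. Suppose that $p\in P_i$ and $|p|<N/\alpha$. By \eqref{p2} and an inverse inequality, $z_i(p)\le C_{\Lambda,N}$. If $i=2$, then also $z_1(p)\ge-C_{\Lambda,N}$. On the other hand, \eqref{slack} gives $z_1(p)\ge ch^{-1/2}$ if $i=1$, and $(z_2-z_1)(p)\ge ch^{-1/2}$ if $i=2$. This is impossible for small $h$.

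For contact from below, use the minus sign in \eqref{resc}, take $\pi_j=v_j(x_0)-\sqrt h/4$, and change the signs of the $\gamma_l$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\emph{(a)} Each linear problem has as many equations as unknowns. Let $W$ solve its homogeneous version, so that $W_1=0$ on $G_h$ and $W_2=W_1$ on $D_h$. Changing sign if necessary, assume that $m=\max_{l,x}\overline W_l(x)\ge0$. Rescale at a maximum point with $\pi_1=\pi_2=m$. Proposition~\ref{P2} applies with $g=\gamma_1=\gamma_2=0$ and gives $W_1=W_2=m$. Since $G_h$ is nonempty, $m=0$. All the linear problems are therefore nonsingular. The nonlinear assertion follows from invariance of domain, as in Theorem~\ref{T1}(a).

\emph{(b)} We perturb $u$ by a strict subsolution, a standard device for eikonal equations \cite{Ish}. The compact sets $\{c_1=0\}$ and $\{c_2=0\}$ are disjoint. Choose a smooth $\zeta$ equal to $1$ near the first and to $-1$ near the second. For small $s>0$, the pair $\psi=(-1,-1+s\zeta)$ satisfies
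\[
\F_i(x,\psi,\nabla\psi_i)\le-a\ \text{ on }\T,\qquad \psi_1\le-a,\qquad \psi_2-\psi_1-R\le-a\ \text{ on }D,
\]
for some $a>0$. Put
\[
\delta=C_1(\sqrt h+\|r\|_\infty),\qquad u^{\rm up}=u+\delta(u-\psi),\qquad u^{\rm lo}=u-\delta(u-\psi).
\]
The constant $C_1$ will be chosen last. By reducing $h_0$ and the allowed size of $r$, we may assume $\delta\le1/2$. By convexity, $\F_i\ge a\delta$ for $u^{\rm up}$ outside $\Gamma_i$, and $\F_i\le-a\delta$ for $u^{\rm lo}$ everywhere, in the viscosity sense. Also,
\[
u_1^{\rm up}\ge a\delta\ \text{ on }G,\qquad u_2^{\rm up}-u_1^{\rm up}-R\ge a\delta\ \text{ on }D,
\]
and the same quantities for $u^{\rm lo}$ are at most $-a\delta$.

Choose $\Lambda_0$, independent of $\delta$, that bounds the Lipschitz constants of both pairs and exceeds by $1$ the absolute difference of their components. Choose $\Lambda\ge\Lambda_0$ with $f_i\Lambda-\phi_i\Lambda_0-c_i\ge1$.

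\smallskip
\emph{Upper bound.} Put $s_h=2\Lambda(\Lambda_0+2)\sqrt h$ and define
\begin{align*}
v_i^0(x)&=\min_y\big\{u_i^{\rm up}(y)+|x-y|^2/\sqrt h\big\},\\
v_i^1(x)&=\min\Big\{v_i^0(x),\ \min_{p\in\Gamma_{i,h}}\big(v_i^0(p)-s_h+\Lambda|x-p|\big)\Big\}.
\end{align*}
The function $v_i^0$ is $\Lambda_0$-Lipschitz, and its minimizers satisfy $|x-y|\le\Lambda_0\sqrt h$. The function $v_i^1$ is $\Lambda$-Lipschitz and lies within $C\sqrt h$ of $u_i^{\rm up}$.

Suppose that $m=\max_{i,x}(\overline U_i-v_i^1)>0$, with the maximum attained at $(i,x_0)$. Put $v=v^1+m$. For small $h$ we have $|v_1-v_2|\le\Lambda_0$. By (B), condition \eqref{bc} holds if $C_1$ is large. So Lemma~\ref{L3} applies, and there are two cases.

\textbf{Case 1.} One of the cones is active at $x_0$. Let $p$ be its vertex. By Lemma~\ref{L3}(b), $|x_0-p|\ge N\varepsilon$. Part (a) of the lemma then applies with $|\xi|=\Lambda$ and $A=\Lambda/(2N\varepsilon)$. By the choice of $\Lambda$, it gives
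\[
1\le C_\Lambda\big(\Lambda/(2N)+\sqrt h+\|r\|_\infty\big).
\]
This is false if we fix $N\ge C_\Lambda\Lambda$ and take $h$ and $\|r\|_\infty$ small.

\textbf{Case 2.} $v_i^1(x_0)=v_i^0(x_0)$. Then $s_h\le2\Lambda|x_0-p|$ for all $p\in\Gamma_{i,h}$. A minimizer $y_0$ for $v_i^0(x_0)$ is therefore at distance at least $2\sqrt h$ from $\Gamma_{i,h}$. By (B), $y_0\notin\Gamma_i$. The vector $\xi=2(x_0-y_0)/\sqrt h$ is a subgradient of $u_i^{\rm up}$ at $y_0$. The supersolution inequality there and Lemma~\ref{L3}(a), with $A=h^{-1/2}$, give
\[
a\delta-C\sqrt h\le\F_i(x_0,v(x_0),\xi)\le C(\sqrt h+\|r\|_\infty).
\]
This is false for large $C_1$.

Thus $\overline U_i\le v_i^1\le u_i+C\delta$.

\smallskip
\emph{Lower bound.} Let $v_i^0(x)=\max_y\{u_i^{\rm lo}(y)-|x-y|^2/\sqrt h\}$. Suppose that $m=\max_{i,x}(v_i^0-\overline U_i)>0$, with the maximum attained at $(i,x_0)$. Then $v=v^0-m$ satisfies the hypotheses of Lemma~\ref{L3} for contact from below. Let $y_0$ be a maximizer for $v_i^0(x_0)$ and put $\xi=2(y_0-x_0)/\sqrt h$. Since $u^{\rm lo}$ is a strict subsolution everywhere,
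\[
-C(\sqrt h+\|r\|_\infty)\le\F_i(x_0,v(x_0),\xi)\le-a\delta+C\sqrt h.
\]
This too is false for large $C_1$. We conclude that $\|\overline U_i-u_i\|_\infty\le C\delta$.

\smallskip
\emph{Removing the average.} Fix $x_0$ and take $\pi_l=\overline U_l(x_0)$. Then $|\gamma_l|\le C$ and $\bar z_l(0)=0$. The estimate just proved gives $|\bar z_l|\le C(\delta/\ell+|y|)$. By (B) and the conditions on $G$ and $D$, the same bound holds for $|z_1|$ on $P_1$ and for $|z_2-z_1|$ on $P_2$. So Proposition~\ref{P2} applies with $g=C\delta/\ell$. By an inverse inequality,
\[
|U_i-\overline U_i|(x_0)=\ell|z_i(0)|\le C\ell\N(z_i)\le C\delta.
\]
This proves (b).

\emph{(c)} Let $\mathcal K$ be the set of pairs of measurable fields with $|b_i|\le1$. It is convex and weak$^*$ compact. For $b\in\mathcal K$, let $U(b)$ solve the nonlinear scheme \eqref{fem} with $\beta_i=\tau b_i$ and $r=0$. These solutions are unique by (a) and bounded by (b), and the equations are affine in $b$. Hence $b\mapsto U(b)$ is weak$^*$ continuous.

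Assign to $b$ the set of all $b'\in\mathcal K$ such that $\int b_i'\cdot\nabla U_i(b)=\int|\nabla U_i(b)|$ for $i=1,2$. This map has nonempty convex values and a closed graph. By the Kakutani-Fan-Glicksberg theorem it has a fixed point $b$. Then $b_i\cdot\nabla U_i(b)=|\nabla U_i(b)|$ almost everywhere, so $U(b)$ is a fixed point of the iteration. Every fixed point solves \eqref{fem} with $r=0$, so (b) applies to it. \qed

\section{An example with too little viscosity}

The streamline term cannot replace the condition $\varepsilon\ge\kappa_0h$, even for linear elements on a uniform mesh.

\begin{example}
Let $\T=(\R/2\mathbb Z)^2$ and $G=D=\{x_1=1\}$. Take $f_i=1$, $\phi_i=1/2$, $R=1$, $c_1=1/2$ and $c_2=3/2$. Assumption (A) holds, and the solution is $u_1=1-|x_1|$, $u_2=u_1+1$ for $|x_1|\le1$.

Let $n$ be a multiple of $3$. Use linear elements on squares of side $1/n$ cut by parallel diagonals. We absorb the factor $\sqrt2$ into $\kappa$ and $\tau$, so the viscosity is $\kappa/n$ and the streamline coefficient is $\tau/n$. Let $G_h=D_h$ consist of all vertices on $G$. Then (B) holds for $\kappa\le1$. Fix any $\tau\ge0$ with $\tau\ne1/2$.

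We look for a fixed point with $U_1=W(x_1)$ and $U_2=U_1+1$, where $W$ is even and $W(1)=0$. On the $m$-th cell of $(0,1)$ write $W'=s_m(1+e_m)$, where the signs $s_m$ repeat the pattern $-,-,+$. If $|e_m|<1$, both $\F_i$ equal $e_m$ on that cell, and $b_i=(s_m,0)$.

The integral in $x_2$ of a nodal basis function is $1/n$ times the one-dimensional hat function. With $\gamma=\tau+\kappa$, the equations therefore reduce to $(1+2\gamma)e_1=-2\kappa$ and
\[
\big(\tfrac12+\gamma s_m\big)e_m+\big(\tfrac12-\gamma s_{m+1}\big)e_{m+1}=\kappa(s_{m+1}-s_m),\qquad 1\le m<n.
\]
For small $\kappa$ these relations determine all the $e_m$. For $m\equiv1\pmod3$ they give
\[
e_{m+3}-e_*=\frac{2\gamma-1}{2\gamma+1}(e_m-e_*),\qquad e_*=\frac{4\kappa}{2\gamma-1}.
\]
The multiplier has modulus at most one. Hence $|e_m|\le C_\tau\kappa$ for all $m$ and $n$, and $U$ is indeed a fixed point when $\kappa$ is small. But
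\[
W(0)=-\frac1n\sum_{m=1}^ns_m(1+e_m)=\frac13+O(\kappa),
\]
whereas $u_1=1$ on $\{x_1=0\}$. So for every sufficiently small $\kappa$, there are fixed points with error at least $1/2$ on arbitrarily fine meshes.
\end{example}

\section{Conclusions and future work}

On quasi-uniform meshes of a torus, a viscosity equal to a large multiple of $h$ gives finite element schemes of any degree a comparison principle for local averages. The same estimates yield the rate $h^{1/2}$ for the breakdown system under (A) and (B), whenever it has a solution. For the method of \cite{CCZ}, this supports stopping the reduction of $\varepsilon$ at a fixed multiple of $h$. The example shows that reducing it much further can admit wrong fixed points.

Several questions remain open. Our constant $\kappa_0$ comes from a compactness argument and is not explicit. We have not treated general polygonal domains, Dirichlet conditions at all nodes of an extended target, or a nonempty Aubry set. Finally, we proved global convergence of Newton's method only for the scalar problem with a fixed streamline field. Extending it to point targets, and to a field that is updated at each step, would complete the analysis of the algorithm.

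\end{document}
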